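# Round Capability Sets and the Convexity of OPF with Voltage Upper Bounds on Low-Impedance Radial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The second-order cone relaxation of optimal power flow (OPF) can fail when voltage upper bounds bind. We consider single-phase radial networks whose controllable devices have *round* capability sets, such as inverter disks. We assume an explicit, size-independent bound on impedance times power, and that no feasible state meets a voltage lower bound while nearly meeting an upper bound. The feasible real power injections then form a convex set. For loss plus any convex cost of real power, OPF has exactly one local minimum, and a sequence of convex programs approaches it from any feasible point at a linear rate in cost. Conversely, every shape that is not round produces a nonconvex set on some network of arbitrarily low impedance, and rational polygonal shapes make OPF NP-hard on such networks.

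## I. INTRODUCTION

The branch flow model of Baran and Wu [1] leads to a second-order cone (SOC) relaxation of OPF for distribution circuits. Farivar and Low [2] proved it exact when loads have no upper bounds. Li, Chen and Low [3] kept the load bounds and removed the upper bounds on voltage instead. Their condition holds, roughly, when impedance times power is small and the $r/x$ ratios are bounded. A feeder with much photovoltaic (PV) generation has both kinds of bounds, and overvoltage is a main reason for curtailing its generators.

Later work has weakened the network conditions. Gan et al. [4] require that voltage upper bounds not bind, or else shrink the feasible set. The augmented formulations in [5], [6] also shrink it. Dai [7] combines the arguments of [2] and [4] region by region, under further conditions on the operating limits. Zhou and Low [8] exclude spurious local optima under conditions that make the relaxation exact. Dymarsky and Turitsyn [9] study convexity of the solvability set without operating limits. When the relaxation is inexact, the sequential method of Wei et al. [10] is observed to end at or near the global optimum. On the other hand, AC feasibility on trees with fixed voltage magnitudes is NP-hard [11].

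This paper treats the unmodified problem, with fixed loads and binding voltage upper bounds, in the low-impedance regime identified in [3]. The SOC relaxation can have a gap there however small the impedances are. We show that tractability depends on a constraint that [3] mentions only as an example, the inverter limit $p^2+q^2\le\rho^2$.

- If the capability sets are round, the impedances satisfy an explicit bound, and the lower and upper voltage bounds are separated (A1–A3 below), then OPF is equivalent to a convex program in real power. From a feasible point, $O(\log(1/e))$ convex subproblems of size $O(n)$ reduce the optimality gap to a fraction $e$ of its initial value (Theorem 4). The conditions do not involve the costs. They require no strong convexity, strictly feasible point or bound on prices.
- Roundness is necessary as a condition on shapes, and the separation of the voltage bounds cannot be dropped (Theorem 5).

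To our knowledge, this is the first a priori guarantee of global optimality for this problem that covers instances where the SOC relaxation is inexact.

Several ingredients are known. The dual recursion and the positive-multiplier argument come from [3]. The iteration is a convex–concave procedure [12], a different version of which is used in [10]. That curved constraints give linear convergence and can outweigh a small nonlinearity goes back to Levitin and Polyak [13], [14]. Polyak's principle [14] concerns one ball, whereas here a product of truncated disks carries multipliers of arbitrary relative size. Lemma 3 handles this. The reductions use a star network and subset sums, as in [11].

Section II gives the model, Section III the positive result, and Section IV the converse. Section V contains examples.

## II. PROBLEM FORMULATION

### A. Branch flow model for radial networks

The network is a tree on buses $0,\dots,n$, rooted at the substation $0$. Line $j$ joins bus $j\ge1$ to its parent $\pi(j)$. We write $j\preceq k$ if line $j$ is on the path from $0$ to $k$. Let $\langle a,b\rangle:=\mathrm{Re}(\bar ab)$ and $[a]^+:=\max(a,0)$.

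TABLE I: Notations.

| Symbol | Meaning |
|---|---|
| $v_j$ | squared voltage magnitude, with $v_0$ given |
| $s_j=p_j+\mathbf iq_j$ | net load at bus $j$ |
| $S_j=P_j+\mathbf iQ_j$ | power received by bus $j$ from line $j$ |
| $\ell_j$ | squared current magnitude on line $j$ |
| $z_j=r_j+\mathbf ix_j$ | impedance, with $r_j>0$, $x_j\ge0$ and modulus $\zeta_j$ |

A state is a vector $\omega=(s,S,\ell,v)$. The branch flow equations are, for $j\ge1$,

$$S_j=s_j+\sum_{k:\pi(k)=j}(S_k+z_k\ell_k),\tag{1}$$

$$v_{\pi(j)}=v_j+2\langle z_j,S_j\rangle+\zeta_j^2\ell_j,\tag{2}$$

$$\ell_j=|S_j|^2/v_j.\tag{3}$$

The loss is $L:=\sum_jr_j\ell_j$, and the substation supplies $P_0:=\sum_jp_j+L$.

### B. Optimal power flow

Given nonempty compact convex sets $\mathcal S_j\subset\mathbb C$, the constraints are

$$s_j\in\mathcal S_j,\qquad v_j\ge\underline v_j,\tag{4}$$

$$v_j\le\bar v_j.\tag{5}$$

Put $\underline v:=\min_j\underline v_j>0$, $\bar v:=\max_j\bar v_j$ and $\kappa:=\bar v/\underline v$. Throughout, $\underline v\le v_0\le\bar v$ and $\kappa\le3/2$, which allows a band of $\pm10\%$. Let $C:\mathbb R^n\to\mathbb R$ be convex, and let $C_0:\mathbb R\to\mathbb R$ be convex and nondecreasing.

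**OPF:**
$$\min_\omega\ f(\omega):=C(p)+C_0(P_0)+L\qquad\text{s.t. (1)–(5).}$$

Its optimal value is $f^*$. A state is a *power flow* if it satisfies (1)–(4), and *feasible* if it also satisfies (5).

**Definition.** A compact convex set $D\subset\mathbb C$ is *$\rho$-round* if

$$(1-t)s+ts'+\mathbf i\,\frac{t(1-t)}{2\rho}|s-s'|^2\in D\qquad(s,s'\in D,\ 0\le t\le1).\tag{6}$$

It is *round* if this holds for some $\rho>0$.

A disk of radius $\rho$ is $\rho$-round, by the identity
$$|(1-t)s+ts'|^2=(1-t)|s|^2+t|s'|^2-t(1-t)|s-s'|^2.$$
Property (6) survives translation, an increase of $\rho$, and any bounds on $p$. Under Minkowski sums the radii add, by Cauchy–Schwarz. A bus may therefore carry a fixed load, inverters with rating and real power limits, and continuously adjustable reactive sources. A box of positive width in $p$ is not round.

## III. CONVEXITY AND GLOBAL SOLUTION

### A. Sufficient conditions

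Choose $m_k>0$ with $|s|\le m_k$ on $\mathcal S_k$, and define

$$U_j:=\frac1{\underline v}\sum_{k\succeq j}m_k,\qquad \varepsilon:=\max_k\sum_{j\preceq k}\zeta_jU_j,\qquad \varepsilon_r:=\max_k\sum_{j\preceq k}r_jU_j,$$

$$c_r:=\min_j\frac{r_j}{\zeta_j},\qquad c_x:=\min_k\frac{\sum_{j\preceq k}x_j}{\sum_{j\preceq k}\zeta_j}.$$

For $\varepsilon\le1/10$, set

$$\delta:=\exp(2\varepsilon)-1,\quad \delta_r:=\frac{2(1+\varepsilon)\varepsilon_r}{1-2\varepsilon(1+\varepsilon)},\quad \chi:=\frac{\kappa+1}{2\sqrt\kappa},\quad K:=\frac{\chi}{1-2\sqrt2\chi\varepsilon},$$

$$\gamma:=\frac{1+\delta}{c_x-\delta}\max\left\{\frac{\delta_r(1+12\kappa K^2\varepsilon^2)}{c_r-\delta_r},\ 3\varepsilon K^2\right\}.\tag{7}$$

The conditions are as follows.

- **A1.** Each $\mathcal S_k$ is $m_k$-round.
- **A2.** $\varepsilon\le1/10$, $\delta<\min(c_r,c_x)$, $\delta_r<c_r$ and $\gamma<1$.
- **A3.** Every feasible state with an active voltage lower bound has $v_i\le\bar v_i-11\varepsilon^2\bar v$ for all $i\ge1$.

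A2 holds whenever $\varepsilon\le c_rc_x/8$. Indeed, $c_rc_x\le1/2$, so that $\varepsilon\le1/16$, $\delta\le2.131\varepsilon$, $\delta_r\le2.451\varepsilon$ and $K^2\le1.551$. These give $\gamma<0.9$.

Write $u_j:=S_j/v_j$. For a power flow, (1)–(3) give

$$v_{\pi(j)}=v_j|1+\bar z_ju_j|^2,\qquad u_j=\frac{s_j}{v_j}+\sum_{k:\pi(k)=j}\frac{u_k}{1+\bar z_ku_k}.\tag{8}$$

Thus $u$ determines the power flow. Also $\sqrt{\ell_j}\le|s_j|/\sqrt{v_j}+\sum_{\pi(k)=j}\sqrt{\ell_k}$, whence

$$\sqrt{\ell_j}\le\sqrt{\underline v}\,U_j,\qquad |u_j|\le U_j,\qquad |\sqrt{v_{\pi(j)}}-\sqrt{v_j}|\le\sqrt{\underline v}\,\zeta_jU_j.\tag{9}$$

Hence A3 can be checked in advance. It suffices that, for all $i,k\ge1$,

$$\Big(\sqrt{\underline v_k}+\sqrt{\underline v}\sum_{j\text{ on the path from }i\text{ to }k}\zeta_jU_j\Big)^2\le\bar v_i-11\varepsilon^2\bar v,\tag{10}$$

where the sum is over lines. A3 also holds if the lower bounds cannot be reached.

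Lemmas 1–3 assume only A2.

### B. Dual variables

For a power flow $\omega$ and any state $\omega'$, let

$$d_j(\omega',\omega):=\ell_j'-2\langle u_j,S_j'\rangle+|u_j|^2v_j'.$$

If $\omega'$ is also a power flow, then $d_j(\omega',\omega)=v_j'|u_j'-u_j|^2$.

Given $\alpha\ge0$ and $\eta\in\mathbb R^n_+$, consider the following equations for complex $\sigma_j$ and real $\beta_j,w_j,\mu_j$, with $\sigma_0=\alpha$:

$$w_j=\sum_{k\succeq j}\mu_k,\qquad \beta_j=\langle\sigma_{\pi(j)}+w_jz_j,z_j\rangle,\qquad \sigma_j=\sigma_{\pi(j)}+2w_jz_j+2\beta_ju_j,\tag{11}$$

$$\mu_j=\eta_j+\beta_j|u_j|^2.\tag{12}$$

**Lemma 1.** *At a power flow $\omega$, equations (11)–(12) have a unique solution, and $\mu,\beta\ge0$. Every $\omega'$ satisfying (1)–(2) obeys*

$$\alpha(P_0'-P_0)-\eta\cdot(v'-v)=\sum_k\langle\sigma_k,s_k'-s_k\rangle+\sum_j\beta_jd_j(\omega',\omega).\tag{13}$$

*(a) If $\alpha=0$ and $\Phi_k:=2\sum_{j\preceq k}w_j\zeta_j$, then*

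$$\tfrac12(c_r-\delta)\zeta_j\Phi_j\le\beta_j\le(1+\delta)\zeta_j\Phi_j,\qquad (c_x-\delta)\Phi_k\le\mathrm{Im}\,\sigma_k\le(1+\delta)\Phi_k,$$

*and $\sum_j\beta_jU_j^2\le2.51\,\varepsilon^2\sum_j\eta_j$.*

*(b) If $\alpha=1$ and $\eta=0$, then $|\sigma_k-1|\le\delta_r$ and $\beta_j\ge(c_r-\delta_r)\zeta_j$.*

*Proof.* We first estimate the solution of (11) for arbitrary $\alpha\ge0$ and $\mu\ge0$. Let $\mathcal C$ be the cone of complex numbers with argument in $[0,\arccos c_r]$. It contains $1$ and every $z_j$, and $\langle a,b\rangle\ge c_r|a||b|$ on $\mathcal C$.

For later use, allow $u_j=\hat u_j+\nu_j$ with $|\hat u_j|\le U_j$ and $\nu_j\in\mathcal C$. At a power flow we take $\nu=0$. Put

$$Y_k:=\alpha+2\sum_{j\preceq k}(w_jz_j+\beta_j\nu_j),\qquad \Phi_k:=\alpha+2\sum_{j\preceq k}(w_j\zeta_j+\beta_j|\nu_j|),$$

and $\Pi_k:=\prod_{j\preceq k}(1+2\zeta_jU_j)\le1+\delta$. We show by induction from the root that $\beta_k\ge0$ and

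$$|\sigma_k-Y_k|\le(\Pi_k-1)\Phi_k.\tag{14}$$

Suppose this holds on the path to $i=\pi(j)$. Then $Y_i$ is a sum of elements of $\mathcal C$ whose moduli add to $\Phi_i$, so

$$(c_r-\delta)\zeta_j(\Phi_i+w_j\zeta_j)\le\beta_j\le\Pi_i\zeta_j(\Phi_i+w_j\zeta_j).\tag{15}$$

Consequently $\beta_j\ge0$ and $|\sigma_j-Y_j|\le(\Pi_i-1)\Phi_i+2\beta_jU_j\le(\Pi_j-1)\Phi_j$. This completes the induction.

Now let $\nu=0$. Exchanging sums shows that, for numbers $t_j\ge0$,

$$\sum_{j\succeq l}t_jU_j\le U_l\max_k\sum_{j\preceq k}t_j.\tag{16}$$

For $\alpha=0$, (15) and (16) give

$$\sum_j\beta_jU_j^2\le2(1+\delta)\sum_lw_l\zeta_l\sum_{j\succeq l}\zeta_jU_j^2\le2(1+\delta)\varepsilon^2\sum_k\mu_k.$$

The solution of (11) is linear in $(\alpha,\mu)$. Thus (12) reads $\mu=\eta+\alpha\mu^0+M\mu$, where $\mu^0\ge0$ and $M$ is a nonnegative matrix with column sums at most $2(1+\delta)\varepsilon^2<0.025$. This proves existence, uniqueness and nonnegativity. For $\alpha=0$ it also gives $\sum\mu_k\le\sum\eta_k/0.975$, and hence the last bound in (a).

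For (13), form the expression

$$\alpha\,\mathrm{Re}\!\!\sum_{\pi(j)=0}\!(S_j'+z_j\ell_j')-\eta\cdot v'-\sum_j\beta_jd_j(\omega',\omega).$$

Add the residuals (right side minus left side) of (1) and (2), paired with $\sigma_j$ and $w_j$. Equations (11)–(12) say exactly that the coefficients of $S',\ell',v'$ vanish. What remains is $\sum_k\langle\sigma_k,s_k'\rangle$ plus a constant. Subtracting the case $\omega'=\omega$ gives (13).

In (a), the bounds on $\beta$ follow from (15). Since $w$ is nonincreasing along paths, summation by parts gives $\mathrm{Im}\,Y_k\ge c_x\Phi_k$. Now apply (14).

In (b), let $b:=\max_k\sum_{j\preceq k}\beta_jU_j$. By (12) and (16), $w_j\le bU_j$. By (11), both $|\sigma_j-1|$ and $|\sigma_{\pi(j)}+w_jz_j-1|$ are at most $2b(1+\varepsilon)$. Therefore $|\beta_j-r_j|\le2b(1+\varepsilon)\zeta_j$. It follows that $b\le\varepsilon_r+2b\varepsilon(1+\varepsilon)$, that is, $2b(1+\varepsilon)\le\delta_r$. ∎

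### C. Second-order cone subproblem

Fix a power flow $\omega$. Equations (1), (2) and $d(\omega',\omega)=0$ form a square linear system in $(S',\ell',v')$, whose matrix is the Jacobian of (1)–(3). Its transpose is the system (11)–(12), so it is nonsingular. Let $\tilde v(s')$ be the resulting voltage vector, which is affine in $s'$.

Apply (13) with $\alpha=0$ to this solution and to a power flow $\omega'$ with the same loads. Subtraction gives

$$\eta\cdot(\tilde v(s')-v')=\sum_j\beta_jd_j(\omega',\omega)\ge0.\tag{17}$$

Let $X$ be the convex set defined by (1), (2), (4) and $\ell_j\ge|S_j|^2/v_j$. It is compact: after eliminating $S$, each $v_j$ is affine in $(s,\ell)$, nonincreasing in $\ell$, and strictly decreasing in $\ell_j$.

**ROPF($\omega$):**
$$\min_{\omega'\in X}f(\omega')\qquad\text{s.t.}\quad\tilde v_i(s')\le\bar v_i,\quad i=1,\dots,n.$$

This is an SOC program when the costs and the sets $\mathcal S_k$ are SOC representable.

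**Lemma 2.** *(a) A point of $X$ that minimizes $L$ among the points of $X$ with the same loads is a power flow.*

*(b) If $\omega$ is feasible, then ROPF($\omega$) has a unique solution $\omega^+$. It is feasible, $f(\omega^+)\le f(\omega)$, and $0\le\tilde v_i(s^+)-v_i^+<11\varepsilon^2\bar v$ for all $i$.*

*Proof.* (a) With loads fixed, the feeders leaving bus $0$ decouple, so assume that line $1$ is the only line at bus $0$. The Fritz John conditions give nonnegative multipliers $\alpha,\eta,\beta$, not all zero, for the objective $P_0$, the voltage lower bounds and the cone constraints. Stationarity is (11)–(12), so $\mu\ge0$.

If $\alpha=w_1=0$, then $\mu=0$, $\eta=0$ and $\beta=0$, which is excluded. Hence $\alpha+w_1\zeta_1>0$. Since $S_j=\sum_{k\succeq j}s_k+\sum_{k\succ j}z_k\ell_k$, each $u_j$ has the form $\hat u_j+\nu_j$ allowed above. By (15), every $\beta_j$ is positive, and complementary slackness gives (3).

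(b) The state $\omega$ is admissible in ROPF($\omega$), so a solution exists and costs at most $f(\omega)$. For fixed loads, $f$ is strictly increasing in $L$. Every solution is therefore a power flow by (a), and is feasible by (17).

The midpoint of two solutions is a solution and satisfies (3). This forces the two solutions to have the same $u$, so they coincide. The last bound follows from (17), Lemma 1(a) and $d_j(\omega^+,\omega)\le4\bar vU_j^2$. ∎

### D. Main result

The right side of (17) measures the nonconvexity of the upper bounds. Where $\Phi_k$ is large, the price of reactive power pushes device $k$ against its curved boundary. Where $\Phi_k$ is small, the loss supplies the curvature. The next lemma combines these two effects.

**Lemma 3.** *Let $\omega,\omega'$ be feasible and write $d_j:=d_j(\omega',\omega)$. For $\mu\ge0$ and $T\ge0$, let $w_j:=\sum_{k\succeq j}\mu_k$, $\Phi_k:=2\sum_{j\preceq k}w_j\zeta_j$ and $h_k:=[\Phi_k-T]^+$. Then*

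$$\sum_j\zeta_j\Phi_jd_j\le(1+12\kappa K^2\varepsilon^2)\,T\sum_j\zeta_jd_j+\frac32\varepsilon K^2\sum_k\frac{h_k}{m_k}|s_k'-s_k|^2.\tag{18}$$

*Moreover, $\omega'\to\omega$ as $s'\to s$ among feasible states.*

*Proof.* Put

$$A_j:=\sqrt{v_jv_j'}\,|u_j'-u_j|,\qquad \tau_k:=\tfrac12\log\frac{v_k'}{v_k},\qquad \varphi_k:=\frac{\sqrt{v_kv_k'}}{m_k}\left|\frac{s_k'}{v_k'}-\frac{s_k}{v_k}\right|,$$

so that $d_j=A_j^2/v_j$. We claim that

$$A_j\le\sum_{k\succeq j}m_k\varphi_k,\qquad |\tau_k|\le\sum_{j\preceq k}\frac{\zeta_jA_j}{\underline v},\qquad \varphi_k\le\chi\left(\frac{|s_k'-s_k|}{m_k}+2|\tau_k|\right).\tag{19}$$

The first inequality follows by induction from (8) and
$$\frac{u'}{1+\bar zu'}-\frac u{1+\bar zu}=\frac{u'-u}{(1+\bar zu)(1+\bar zu')}.$$

For the second, (8) gives $|\sqrt{v_i'v_j}-\sqrt{v_iv_j'}|\le\zeta_jA_j$ with $i=\pi(j)$. Both square roots are at least $\underline v$, and their logarithms differ by $\tau_i-\tau_j$. Also $\tau_0=0$.

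For the third, $m_k\varphi_k=|(s_k'-s_k)\cosh\tau_k-(s_k'+s_k)\sinh\tau_k|$, with $\cosh\tau_k\le\chi$ and $|\sinh\tau_k|\le\chi|\tau_k|$.

By (19), $(1-2\chi\varepsilon)\max_k\varphi_k\le\chi\max_k|s_k'-s_k|/m_k$. Thus $u'\to u$ as $s'\to s$, which proves the last assertion of the lemma.

Next split each $\zeta_j$ as $\zeta_j^{\rm lo}+\zeta_j^{\rm hi}$. Take $\zeta_j^{\rm hi}=0$ if $\Phi_j\le T$, take $\zeta_j^{\rm hi}=\zeta_j$ if $\Phi_{\pi(j)}>T$, and take $\zeta_j^{\rm hi}=(\Phi_j-T)/(2w_j)$ otherwise. Split the bound on $|\tau_k|$ in (19) correspondingly as $\tau_k^{\rm lo}+\tau_k^{\rm hi}$. Define

$$G_{kl}:=\sum_{j\preceq k,\ j\preceq l}\frac{\zeta_j^{\rm hi}}{\underline v},\qquad \|\varphi\|^2:=\sum_kh_km_k\varphi_k^2.$$

Then

$$\sum_lG_{kl}m_l\le\varepsilon,\qquad h_k=2\underline v\sum_iG_{ki}\mu_i,\qquad 2\sum_{j\preceq k}w_j\zeta_j^{\rm lo}\le T.\tag{20}$$

*The high part.* On a tree, $\min(G_{ik},G_{kl})\le G_{il}$, so $G_{ik}G_{kl}\le G_{il}(G_{ik}+G_{kl})$. With (20) this gives $\sum_kh_km_kG_{kl}\le2\varepsilon h_l$. By (19) and Cauchy–Schwarz,

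$$(\tau_k^{\rm hi})^2\le\Big(\sum_lG_{kl}m_l\varphi_l\Big)^2\le\varepsilon\sum_lG_{kl}m_l\varphi_l^2.$$

Hence $\|\tau^{\rm hi}\|\le\sqrt2\,\varepsilon\|\varphi\|$.

*The low part.* If $G_{ki}>0$, the paths to $k$ and $i$ share a line below which $\zeta^{\rm lo}$ vanishes, so $\tau_k^{\rm lo}=\tau_i^{\rm lo}$. By (20),
$$\|\tau^{\rm lo}\|^2\le2\varepsilon\underline v\sum_i\mu_i(\tau_i^{\rm lo})^2.$$
If $\mu_i>0$, then $w_j>0$ for $j\preceq i$, and Cauchy–Schwarz gives
$$(\tau_i^{\rm lo})^2\le\frac T{2\underline v^2}\sum_{j\preceq i}\frac{\zeta_jA_j^2}{w_j}.$$
Since $\sum_{i\succeq j}\mu_i=w_j$, we obtain $\|\tau^{\rm lo}\|^2\le\varepsilon\kappa T\sum_j\zeta_jd_j$.

*Combining the parts.* Let $B:=\sum_kh_k|s_k'-s_k|^2/m_k$. The last inequality in (19) and the bound on $\tau^{\rm hi}$ give $\|\varphi\|\le K(\sqrt B+2\|\tau^{\rm lo}\|)$.

Also $d_j\le U_j\sum_{k\succeq j}m_k\varphi_k^2$ by (19), and $h$ is nondecreasing along paths. Therefore

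$$\sum_j\zeta_jh_jd_j\le\varepsilon\|\varphi\|^2\le\varepsilon K^2\left(\tfrac32B+12\|\tau^{\rm lo}\|^2\right).$$

As $\Phi_j\le T+h_j$, (18) follows. ∎

Let $\mathcal P$ be the set of real load vectors of feasible states. For $p\in\mathcal P$, let $F(p)$ be the least loss of a feasible state with real loads $p$, and put $F=+\infty$ elsewhere.

**Theorem 4.** *Suppose that A1–A3 hold and OPF is feasible.*

*(a) For every feasible $\omega$, the solution $\omega^+$ of ROPF($\omega$) is feasible, and*

$$f(\omega^+)-f^*\le\frac{\kappa\gamma}{1-\gamma+\kappa\gamma}\,\big(f(\omega)-f^*\big).\tag{21}$$

*(b) OPF has exactly one local minimum. The iteration $\omega\mapsto\omega^+$ converges to it from every feasible state.*

*(c) The set $\mathcal P$ and the function $F$ are convex. Thus OPF is equivalent to the convex program*

$$\min_{p\in\mathcal P}\ C(p)+C_0\Big(\sum_kp_k+F(p)\Big)+F(p).$$

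*Proof.* (a) Suppose first that no constraint $\tilde v_i\le\bar v_i$ is active at $\omega^+$. Then $\omega^+$ minimizes $f$ over $X$, uniquely by the argument of Lemma 2(b). Since $X$ contains every feasible state, $\omega^+$ is the unique optimum of OPF, and (21) holds.

Otherwise, Lemma 2(b) and A3 show that no voltage lower bound is active at $\omega^+$. To obtain multipliers, raise the bounds in ROPF($\omega$) to $\bar v_i+\theta$ with $\theta>0$, and let $\hat\omega$ be a solution. It is a power flow by Lemma 2(a). By compactness and uniqueness, $\hat\omega\to\omega^+$ as $\theta\to0$. For small $\theta$, it has no active voltage lower bound.

The state $\omega$ satisfies the raised bounds strictly. Hence there is $\xi\ge0$ such that $\hat\omega$ minimizes $f+\xi\cdot\tilde v$ over $X$, and $\xi\cdot\tilde v(\hat s)\ge\sum_i\xi_i\bar v_i$.

Regard $f$ as a convex function of $(p,P_0)$. It has a subgradient $(g,\lambda)$ at $\hat\omega$, with $\lambda\ge1$, such that $\hat\omega$ minimizes $g\cdot p+\lambda P_0+\xi\cdot\tilde v(s)$ over $X$.

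We use Lemma 1 twice. Let $\sigma,\beta,\Phi$ belong to $\omega$ with $(\alpha,\eta)=(0,\xi)$. Let $\hat\sigma,\hat\beta$ belong to $\hat\omega$ with $(\alpha,\eta)=(1,0)$. Define the linear function

$$\psi(s'):=g\cdot p'+\sum_k\langle\lambda\hat\sigma_k-\sigma_k,s_k'\rangle.$$

By (13), every $\omega'\in X$ satisfies

$$f(\omega')-f(\hat\omega)+\xi\cdot(\tilde v(s')-\tilde v(\hat s))\ge\psi(s')-\psi(\hat s)+\lambda\sum_j\hat\beta_jd_j(\omega',\hat\omega)\ge0.\tag{22}$$

By the implicit function theorem, every $s'\in\prod_k\mathcal S_k$ near $\hat s$ has a power flow with $d(\omega',\hat\omega)=O(|s'-\hat s|^2)$. So $\hat s$ minimizes $\psi$ on $\prod_k\mathcal S_k$.

Set $T:=\lambda\delta_r/(c_x-\delta)$ and $h_k:=[\Phi_k-T]^+$. By Lemma 1, the coefficient of $q_k'$ in $\psi$ is at most $-(c_x-\delta)(\Phi_k-T)$. Compare $\hat s$ with $(1-t)\hat s+ts'$, raised as in (6) at the buses where $h_k>0$. Dividing by $t$ and letting $t\to0$ gives

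$$\psi(s')-\psi(\hat s)\ge(c_x-\delta)\sum_k\frac{h_k}{2m_k}|s_k'-\hat s_k|^2.\tag{23}$$

Fix an optimum $\omega^*$ of OPF. On differences of the vectors $(s,u)$, define the positive semidefinite quadratic form

$$\mathcal Q:=(c_x-\delta)\sum_k\frac{h_k}{2m_k}|\Delta s_k|^2+\lambda(c_r-\delta_r)\sum_j\zeta_jv_j^*|\Delta u_j|^2.$$

Write $\mathcal Q(\omega',\omega'')$ for its value on the difference between two states. By (17), Lemma 1(a), Lemma 3 and (7),

$$\xi\cdot(\tilde v(s^*)-v^*)\le(1+\delta)\sum_j\zeta_j\Phi_jd_j(\omega^*,\omega)\le\gamma\,\mathcal Q(\omega^*,\omega).$$

Now apply (22), (23) and Lemma 1(b), first to $\omega'=\omega^*$ and then to $\omega'=\omega$. Both states satisfy (5), and $\tilde v(s)=v$, so

$$f^*-f(\hat\omega)\ge\mathcal Q(\omega^*,\hat\omega)-\gamma\,\mathcal Q(\omega^*,\omega),\qquad f(\omega)-f(\hat\omega)\ge\mathcal Q(\omega,\hat\omega)/\kappa.$$

For $\gamma\le\gamma'<1$, Cauchy–Schwarz gives
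$$\gamma'\mathcal Q(\omega^*,\omega)\le\mathcal Q(\omega^*,\hat\omega)+\frac{\gamma'}{1-\gamma'}\mathcal Q(\omega,\hat\omega).$$
Combine these inequalities, discard the first term of $\mathcal Q$, use $\lambda\ge1$, and let $\theta\to0$. The result is

$$f^*-f(\omega^+)+\frac{\kappa\gamma'}{1-\gamma'}\big(f(\omega)-f(\omega^+)\big)\ge(\gamma'-\gamma)(c_r-\delta_r)\sum_j\zeta_jd_j(\omega^*,\omega).\tag{24}$$

Taking $\gamma'=\gamma$ proves (21).

(b) Let $\omega$ be optimal, so that $\omega^+=\omega$. In the first case above, uniqueness has been shown. In the second, (24) with $\gamma'>\gamma$ gives $u^*=u$, hence $\omega^*=\omega$. Convergence follows from (21) and compactness.

Now let $\omega$ be feasible but not optimal. By (21), $f(\omega^+)<f(\omega)$. For $0<t\le1$, minimize $L$ over the points of $X$ with loads $(1-t)s+ts^+$. By Lemma 2(a) and (17), the minimizer is feasible. Its cost is at most $f((1-t)\omega+t\omega^+)<f(\omega)$. By Lemma 3 it tends to $\omega$ as $t\to0$, so $\omega$ is not a local minimum.

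(c) The function $F$ is lower semicontinuous with compact domain. Conditions A1–A3 do not involve the costs, so by (b) the function $c\cdot p-F(p)$ has a unique maximizer $p_c$ for every $c\in\mathbb R^n$. By Danskin's theorem, the convex conjugate satisfies $\partial F^*(c)=\{p_c\}$.

Let $p$ lie in the relative interior of the domain of $F^{**}$, and take $c\in\partial F^{**}(p)$. Then $p\in\partial F^*(c)$, so $p=p_c$ and $F(p)=c\cdot p-F^*(c)=F^{**}(p)$. Approaching the remaining points of that domain along segments, lower semicontinuity gives $F\le F^{**}$ there too. Since always $F\ge F^{**}$, the function $F$ is convex. ∎

The rate in (21) counts exactly solved subproblems. It is independent of the costs, and depends on the network only through $\gamma$ and $\kappa$.

## IV. NECESSITY OF THE CONDITIONS

A network has *shape* $D$ if each $\mathcal S_k$ is a point or a translated positive multiple of $D$. A *corner* of $D$ is a point with more than one supporting line. Below, NP-hardness refers to distinguishing $f^*\le f_0$ from $f^*>f_0+e$, for rationals $f_0$ and $e>0$ given in binary.

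**Theorem 5.** *Fix $\varepsilon_0>0$ and a nonempty compact convex set $D\subset\mathbb C$.*

*(a) If $D$ is not round, then $\mathcal P$ is nonconvex for some four-bus network of shape $D$ satisfying A2, A3 and $\varepsilon\le\varepsilon_0$.*

*(b) Suppose that the upper boundary of $D$ (largest $q$) has a nonvertical edge whose endpoints are rational corners. Then OPF is NP-hard on networks of shape $D$ satisfying A2, A3 and $\varepsilon\le\varepsilon_0$.*

*(c) OPF is NP-hard on networks satisfying A1, A2 and $\varepsilon\le\varepsilon_0$.*

For rational data, part (b) covers boxes, devices of fixed nonzero power factor, and every polygonal approximation of the inverter disk.

*Proof.* All three parts use one construction. Let $v_0=\bar v_j=1$, and let $\underline v_j=0.9$ in (a) and (b). Join bus $1$ to bus $0$ by the impedance $r(1+\mathbf i)$. Join each leaf $k\ge2$ to bus $1$ by $r(1+\mathbf i)/a_k$, where $a_k>0$ and $\sum a_k=1$. Put $\mathcal S_k=a_kD$ and write $s_k=a_ky_k$. Equation (2) becomes

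$$v_{\pi(j)}-v_j=2r_j(P_j+Q_j+r_j\ell_j).\tag{25}$$

For small $r$, the voltage at leaf $k$ is a smooth function of $(y_k,v_1)$. The loss on its line is $a_k\Lambda(y_k,v_1)$, where $\Lambda(y,1)=r|y|^2+O(r^2)$ in the $C^2$ norm.

For points $y^0,y^1\in D$, define

$$y^m:=\tfrac12(y^0+y^1),\qquad L^*:=\tfrac12\big(\Lambda(y^0,1)+\Lambda(y^1,1)\big),\qquad E:=\sum_{k\ge2}p_k-\mathrm{Re}\,y^m.$$

Fix the load $s_1:=-y^m-(1+\mathbf i)L^*$. If leaves of total weight $1/2$ operate at $y^0$ and the rest at $y^1$, there is a solution with $S_1=0$, $v_1=1$, $E=0$ and $L=L^*$. Call it *balanced*.

Here $\varepsilon=O(r)$, uniformly in the weights and in $y^0,y^1$. We fix $r$ small enough for A2 and $\varepsilon\le\varepsilon_0$. In (a) and (b), (9) shows that the lower bounds cannot be reached when $r$ is small, so A3 holds.

(a) Translate $D$ into the first quadrant, so that balanced states are feasible. For every $\theta>0$ there are distinct $y^0,y^1\in D$ with
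$$y^m+\mathbf i\theta|y^0-y^1|^2\notin D.$$
Otherwise, convex combinations of this point with $y^0$ and $y^1$ would give (6).

Take two leaves of weight $1/2$, and let $\omega',\omega''$ be the two balanced states. Suppose that a feasible $\omega$ has real loads $(p'+p'')/2$. Apply (13) at $\omega$, with $\alpha=0$ and $\eta$ the first unit vector, and average over $\omega',\omega''$:

$$v_1-1=\tfrac12\sum_{k=2,3}\mathrm{Im}\,\sigma_k\,\mathrm{Im}(y^m-y_k)+\tfrac12\sum_j\beta_j\big(d_j(\omega',\omega)+d_j(\omega'',\omega)\big).$$

By Lemma 1(a), $\mathrm{Im}\,\sigma_k$ is nonnegative and bounded, and $\beta_2$ is bounded away from zero, independently of $\theta$. We have $\mathrm{Im}(y^m-y_k)\ge-\theta|y^0-y^1|^2$. Also
$$d_2(\omega',\omega)+d_2(\omega'',\omega)\ge\tfrac12\underline v\,|u_2'-u_2''|^2.$$
This is at least a constant times $|y^0-y^1|^2$, since $s_2$ is a Lipschitz function of $u_2$ when $v_1=1$. For small $\theta$ we get $v_1>1$, a contradiction.

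For (b) and (c) we reduce from PARTITION. Let the $a_k$ be the given integers divided by their sum $W$, and put $f_0:=L^*$. In each case we choose a curve $\Gamma\subset D$ from $y^0$ to $y^1$ along which $\Lambda(\cdot,1)$ is a strongly convex function of $p$. We then show that every feasible state with $f\le L^*+e$ satisfies

$$1-v_1,\quad \ell_1,\quad |E|,\quad |L-L^*|,\quad \sum_ka_k\,\mathrm{dist}(y_k,\Gamma)\ =\ O(e).\tag{26}$$

The constants depend only on $D$ and $r$.

(b) Let $\Gamma$ be the edge. Translate $D$ so that an endpoint with the smaller value of $p+q$ is $y^0=0$. Balanced states are then feasible. Choose $r=t/|1+(1-\mathbf i)ty^1|^2$ with $t$ small and rational. By (8), $L^*=t|y^1|^2/2$ is rational.

Let $b$ be the slope of the edge, so that $J:=\sum_{k\ge2}(bp_k-q_k)\ge0$. Take $f:=L+(1+|b|)|E|$. Equation (25) on line $1$ gives

$$2(L-L^*)+(1+b)E=\frac{1-v_1}{2r}+J+r\ell_1.$$

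Thus $2(f-L^*)\ge(1+|b|)|E|+(1-v_1)/(2r)+J+r\ell_1$. Both endpoints are corners, so $\mathrm{dist}(y,\Gamma)=O(b\,\mathrm{Re}\,y-\mathrm{Im}\,y)$ on $D$. This proves (26).

(c) Take $r$ rational and $\underline v_j=\underline v=(1-r/4)^2$. When $v_1=1$, a leaf has voltage $\underline v$ on the circle $|1+(1-\mathbf i)ry/\underline v|^2=1/\underline v$. Rational points are dense on this circle, and its upper half crosses the unit disk near the line $p+q=1/4$.

Let $\Gamma$ be an arc of this circle inside the unit disk, with rational endpoints $y^0,y^1$. Let $D$ be the part of the unit disk with real part between those of $y^0$ and $y^1$. Then A1 holds with $m_k=a_k$ at the leaves, and balanced states are feasible. On $\Gamma$, (25) gives $\Lambda=(1-\underline v)/(2r)-p-q$, which is strongly convex in $p$.

Take $f:=L+|E|$. Combining (1) with (25) on all lines gives

$$2r(L-L^*)=2(1-v_1)+\sum_{k\ge2}a_k(v_k-\underline v).$$

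Every term on the right is nonnegative. The leaf voltage has derivative $-2r+O(r^2)$ in $\mathrm{Im}\,y_k$, so $\mathrm{dist}(y_k,\Gamma)=O(1-v_1+v_k-\underline v)$. This gives all of (26) except the bound on $\ell_1$.

For that bound, $P_0=E+L-L^*=O(e)$, and (25) gives $Q_1=O(e)$. Since $\sqrt{\ell_1}=|S_1+z_1\ell_1|\le|P_0|+|Q_1|+r\ell_1$ and $r\sqrt{\ell_1}\le\varepsilon$, we obtain $\sqrt{\ell_1}=O(e)$. As $\ell_1$ is bounded, $\ell_1=O(e)$.

It remains to finish both reductions. A partition gives a balanced state, so $f^*\le L^*$. Conversely, assume (26). Write the real part of a point of $\Gamma$ nearest to $y_k$ as $(1-t_k)\mathrm{Re}\,y^0+t_k\mathrm{Re}\,y^1$, with $t_k\in[0,1]$.

The bound on $E$ gives $\sum a_kt_k=1/2+O(e)$. Strong convexity and the bound on the loss then give $\sum a_kt_k(1-t_k)=O(e)$. Rounding each $t_k$ to $0$ or $1$ yields a set of weight $1/2+O(e)$. If $e$ is a sufficiently small constant divided by $W$, this set is a partition. ∎

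## V. CASE STUDY

### A. Verifying sufficient conditions

If $r_j=x_j$ on every line and the voltage band is $\pm5\%$, then (7) gives $\gamma<0.9$ for $\varepsilon\le0.08$, for any number of buses.

Consider next the 47-bus circuit in Table II of [3], with zero-impedance lines contracted and a band of $\pm5\%$ around 12.35 kV. Take the light-load situation in which overvoltage arises. All five PV inverters are available, with ratings totaling 6.4 MVA. The capacitors are off. Each load is fixed at up to 15% of its peak, at any power factor.

The maxima defining $\varepsilon$ and $\varepsilon_r$ occur on the path to bus 22, and

$$\varepsilon\approx0.0722,\quad \varepsilon_r\approx0.0316,\quad c_r\approx0.305,\quad c_x\approx0.682,\quad \gamma\approx0.88.$$

The path sums in (10) are below $0.045$. In per unit, the left side of (10) is below $0.993^2$ and the right side exceeds $1.019^2$. Theorem 4 therefore applies for every substation voltage in the band at which OPF is feasible.

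**Remark.** *The constants in A2 are worst-case bounds. A2 fails for this circuit at peak load, and for the 56-bus circuit of [3] with its full inverter rating. The theorem makes no claim in those cases.*

### B. An instance with an inexact relaxation

Take the line network $0$–$1$–$2$ with $z_1=r(1+\mathbf i)$, $z_2=r(1+2\mathbf i)$, $v_0=\bar v_j=1$ and $\underline v_j=0.9$. Bus 1 has a PV inverter with $|s_1|\le1$ and $p_1\le0$. Bus 2 has no load, and $f=P_0$. Conditions A1–A3 hold for small $r$.

In OPF, $\ell_2=0$, and the upper bound at bus 1 forces $p_1+q_1\ge-O(r)$. Hence $f^*\ge-1/\sqrt2-O(r)$.

The usual SOC relaxation admits $s_1=(-2+\mathbf i)/\sqrt5$ and $r\ell_2=1/(3\sqrt5)$. These give $S_1=(\sqrt5/3)(-1+\mathbf i)$ and cost $-\sqrt5/3+O(r)$. The relaxation thus overstates the possible export by more than 5% for all small $r$, while the iteration of Theorem 4 converges to the true optimum.

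## VI. CONCLUSION

On radial networks satisfying A2 and A3, round capability sets make OPF with voltage upper bounds convex in real power and globally solvable by successive convex programs. No other shape guarantees this convexity, even at arbitrarily low impedance. The model has no shunts, line current limits or phase unbalance. These features, and the best constants in A2, remain open.
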